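\documentclass[twoside, journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}

\title{\huge{A Short Proof of Sason's Bound on the Entropy of Sums of
Bernoulli Random Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a sum of $m$ possibly dependent Bernoulli random variables,
and let $Z$ be a Poisson random variable with the same mean $\lambda>0$.
Let $a$ be twice the Chen-Stein bound of Arratia, Goldstein and Gordon on
their total variation distance. Sason (ITW 2012) showed that if
$a \le \frac12$ and $\lambda \le m-1$, then $|H(Z)-H(W)|$ is at most
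$a \log\bigl((m+2)/a\bigr)$ plus a term for the Poisson tail. This paper
gives a short proof of that theorem. It starts from the same total
variation bound, but it neither truncates the Poisson distribution nor
estimates its tail. Instead, it uses the fact that coupled random
variables with equal means also have equal conditional means on the event
where they differ. Under the same assumptions, the proof removes the tail
term and replaces $m+2$ by $\sqrt{8m}$.
\end{abstract}

\begin{IEEEkeywords}
Chen-Stein method, entropy, maximal coupling, Poisson approximation,
total variation distance.
\end{IEEEkeywords}

\section{Introduction}

A count of rare and weakly dependent events is nearly Poisson
distributed. For independent events, the error in total variation was
bounded by Le Cam \cite{LeCam} and by Barbour and Hall \cite{BH}. The
Chen-Stein method \cite{Chen} allows for dependence, and it leads to the
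explicit bound of Arratia, Goldstein and Gordon \cite{AGG}.
Information-theoretic treatments of the Poisson limit include the maximum
entropy theorem in \cite{Harremoes} and the relative entropy bounds in
\cite{KHJ}.

Sason \cite[Theorem~5]{SasonITW} converted the bound of \cite{AGG} into a
bound on the difference between the entropy of a Bernoulli sum and that
of its Poisson approximation. The obstacle is the infinite support of the
Poisson distribution. On a finite alphabet, the total variation distance
controls the entropy difference (see \cite[Theorem~17.3.3]{CT},
\cite{HY}, \cite{Zhang}), whereas on an infinite alphabet it does not.
The argument in \cite[Section~II]{SasonFull} therefore merges the Poisson
tail into one symbol, applies a finite-alphabet inequality, and bounds
the entropy lost in the merging. The last step requires a separate
estimate of the tail of the series for the Poisson entropy. The
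refinement in \cite[Theorem~5]{SasonCoupling} has the same structure.

A second line of work restores the continuity of entropy by constraining
the mean. Bounds of this kind were obtained by Winter
\cite[Lemma~15]{Winter}, by Becker, Datta and Jabbour
\cite[Theorems~1 and~2]{BDJ}, and by Shirokov \cite{Shirokov}. For
distributions with mean $\lambda$ at distance $d$, these arguments
isolate an exceptional part of mass about $d$, bound its conditional mean
by about $\lambda/d$, and apply a maximum entropy inequality. The
resulting bounds involve $\lambda/d$, while Sason's theorem involves the
number $m$ of summands.

This paper proves Sason's theorem directly on the infinite alphabet. Two
of the ingredients are borrowed. Comparing entropies through a coupling
and Fano's argument follows Zhang \cite{Zhang} and Sason
\cite[Section~II]{SasonCoupling}. Bounding the entropy of the exceptional
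part by that of a geometric distribution follows \cite{BDJ} and
\cite{Winter}. The step added here is \eqref{eq:key} below: on the event
where the coupled variables differ, the Poisson variable has the same
conditional mean as the Bernoulli sum, and this mean is at most $m$. This
one line makes the truncation and the tail estimate unnecessary. Once the
total variation bound is given, the only property of the Poisson
distribution that is used is its mean.

\section{Error Bounds on the Entropy Without Truncation}

Section~\ref{sec:background} states the theorem to be proved and the
known facts that are needed. The proof is in Section~\ref{sec:proof}.
Sections~\ref{sec:applications} and~\ref{sec:generalization} contain two
examples and an extension, and the proof does not depend on them. All
logarithms are natural, and $\N_0 \triangleq \{0,1,\ldots\}$.

\subsection{Background}
\label{sec:background}

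\begin{definition}
For probability mass functions $P$ and $Q$ on $\N_0$, the total variation
distance is
\begin{align*}
\dtv(P,Q) &\triangleq \frac12 \sum_{k} |P(k)-Q(k)| \\
&= 1 - \sum_k \min\{P(k),Q(k)\}.
\end{align*}
\end{definition}

Consider Bernoulli random variables $\{X_\alpha\}_{\alpha \in I}$,
indexed by a finite set of size $m \triangleq |I| \ge 1$, with
$p_\alpha \triangleq \pr(X_\alpha=1)>0$. Their joint distribution is
arbitrary. Write
\[
W \triangleq \sum_{\alpha \in I} X_\alpha, \qquad
\lambda \triangleq \sum_{\alpha \in I} p_\alpha, \qquad
Z \sim \Po(\lambda).
\]
Choose sets $B_\alpha \subseteq I$ with $\alpha \in B_\alpha$, and put
\begin{align*}
b_1 &\triangleq \sum_{\alpha \in I} \sum_{\beta \in B_\alpha}
  p_\alpha p_\beta, \\
b_2 &\triangleq \sum_{\alpha \in I}
  \sum_{\beta \in B_\alpha \setminus \{\alpha\}} \E[X_\alpha X_\beta], \\
b_3 &\triangleq \sum_{\alpha \in I} \E \Bigl| \E\bigl[X_\alpha - p_\alpha
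  \,\big|\, (X_\beta)_{\beta \in I \setminus B_\alpha}\bigr] \Bigr|, \\
\eta &\triangleq (b_1+b_2) \, \frac{1-e^{-\lambda}}{\lambda}
  + b_3 \min\Bigl\{1, \frac{1.4}{\sqrt{\lambda}}\Bigr\}.
\end{align*}
The following classical result is quoted here, as it is in
\cite{SasonITW} and \cite{SasonFull}. (The norm used in \cite{AGG} equals
$2\dtv$.)

\begin{theorem}[{\cite[Theorem~1]{AGG}}]
\label{thm:AGG}
In the above setting, $\dtv(P_W,P_Z) \le \eta$.
\end{theorem}

The result to be proved is the following.

\begin{theorem}[{Sason \cite[Theorem~5]{SasonITW}}]
\label{thm:Sason}
In the above setting, let $a \triangleq 2\eta$. If $a \le \frac12$ and
$\lambda \le m-1$, then
\begin{equation}
|H(Z)-H(W)| \le a \log\Bigl(\frac{m+2}{a}\Bigr) + b,
\label{eq:Sason}
\end{equation}
where, with $(x)_+ \triangleq \max\{x,0\}$,
\begin{align*}
b \triangleq {} & \left[ \Bigl(\lambda \log\frac{e}{\lambda}\Bigr)_+
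  + \lambda^2 + \frac{6\log(2\pi)+1}{12} \right] \\
& \cdot \exp\left\{ -\lambda
  - (m-1)\log\Bigl(\frac{m-1}{\lambda e}\Bigr) \right\}.
\end{align*}
\end{theorem}

Two textbook facts are also used. Their proofs are recalled for
completeness.

{\em Maximal coupling}: If $d \triangleq \dtv(P,Q)>0$, there is a pair
$(X,Y)$ with marginals $P$ and $Q$ such that $\pr(X \ne Y)=d$. Indeed,
let $R \triangleq \min\{P,Q\}$ and give the point $(j,k)$ the mass
\[
R(k) \, 1_{\{j=k\}}
+ \frac{\bigl(P(j)-R(j)\bigr)\bigl(Q(k)-R(k)\bigr)}{d}.
\]
The marginals are $P$ and $Q$ because $P-R$ and $Q-R$ both sum to $d$.
The second term has total mass $d$ and vanishes for $j=k$.

{\em Entropy under a mean constraint}: If $V$ takes values in $\N_0$ and
$\E[V] \le m$, then
\begin{equation}
H(V) \le g(m) \triangleq \log(m+1) + m \log\Bigl(1+\frac1m\Bigr).
\label{eq:geometric}
\end{equation}
Indeed, let $G(k) \triangleq m^k/(m+1)^{k+1}$ be the geometric
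distribution with mean $m$. Since relative entropy is non-negative,
$H(V) \le \E[-\log G(V)] = \log(m+1) + \E[V] \log(1+\frac1m)$.

\subsection{A New Error Bound and the Proof of Sason's Theorem}
\label{sec:proof}

Let $h(t) \triangleq -t\log t-(1-t)\log(1-t)$ denote the binary entropy
function.

\begin{theorem}
\label{thm:main}
Let $m \ge 1$ be an integer. Let $X$ take values in $\{0,\ldots,m\}$ and
$Y$ in $\N_0$, with $\E[Y] \le \E[X]$. If
$\dtv(P_X,P_Y) \le \varepsilon$ for some $\varepsilon \in (0,\frac12]$,
then
\begin{equation}
|H(Y)-H(X)| \le h(\varepsilon) + \varepsilon \, g(m).
\label{eq:main}
\end{equation}
If also $m \ge 2$ and $\varepsilon \le \frac14$, then
\begin{equation}
h(\varepsilon) + \varepsilon \, g(m)
\le \varepsilon \log\Bigl(\frac{2m}{\varepsilon^2}\Bigr).
\label{eq:simple}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Both entropies are finite by \eqref{eq:geometric}, and we may assume that
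$d \triangleq \dtv(P_X,P_Y)>0$. Couple $X$ and $Y$ maximally, and let $J$
be the indicator of $\{X \ne Y\}$. Since $Y-X$ vanishes when $J=0$, we
have $d \, \E[Y-X \mid J=1] = \E[Y]-\E[X] \le 0$. Hence
\begin{equation}
\E[Y \mid J=1] \le \E[X \mid J=1] \le m.
\label{eq:key}
\end{equation}
By \eqref{eq:geometric}, both $H(Y \mid J=1)$ and $H(X \mid J=1)$ are at
most $g(m)$. Therefore
\begin{align*}
H(Y)-H(X) &\le H(Y \mid X) \\
&= H(J \mid X) + d \, H(Y \mid X, J=1) \\
&\le h(d) + d \, g(m).
\end{align*}
The equality is the chain rule, as $J$ is a function of $(X,Y)$ and $Y=X$
when $J=0$. The last step drops the conditioning on $X$. The same three
lines hold with $X$ and $Y$ interchanged. Since $h$ increases on
$[0,\frac12]$, this proves \eqref{eq:main}.

For \eqref{eq:simple}, let $c(t) \triangleq (1-t)^{-1/t}$. This function
increases on $(0,1)$, because $\log c(t) = \sum_{j \ge 1} t^{j-1}/j$. The
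definitions of $h$ and $g$ can be written as
\[
h(\varepsilon) = \varepsilon
\log \frac{(1-\varepsilon) \, c(\varepsilon)}{\varepsilon},
\qquad
g(m) = \log\Bigl(m \, c\bigl(\tfrac{1}{m+1}\bigr)\Bigr).
\]
Thus $h(\varepsilon)+\varepsilon g(m)
= \varepsilon \log(Km/\varepsilon^2)$, where
\[
K \triangleq \varepsilon(1-\varepsilon) \, c(\varepsilon) \,
c\bigl(\tfrac{1}{m+1}\bigr).
\]
For $\varepsilon \le \frac14$ and $m \ge 2$, we get
$K \le \frac{3}{16} \, c(\frac14) \, c(\frac13)
= \frac{3}{16} \cdot \frac{256}{81} \cdot \frac{27}{8} = 2$.
\end{IEEEproof}

\vspace*{0.1cm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:Sason}]
We have $m \ge 2$ because $0<\lambda \le m-1$, and $0<\eta \le \frac14$
because $b_1>0$ and $a \le \frac12$. Also, $0 \le W \le m$ and
$\E[Z]=\E[W]$. By Theorem~\ref{thm:AGG}, we may apply
Theorem~\ref{thm:main} with $X=W$, $Y=Z$ and $\varepsilon=\eta=a/2$. This
gives
\begin{equation}
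|H(Z)-H(W)| \le a \log\Bigl(\frac{\sqrt{8m}}{a}\Bigr).
\label{eq:improved}
\end{equation}
Since $(m+2)^2-8m=(m-2)^2 \ge 0$ and $b>0$, inequality \eqref{eq:Sason}
follows.
\end{IEEEproof}

\begin{remark}
The assumption on the means in Theorem~\ref{thm:main} cannot be dropped.
Let $X=0$. Let $Y=0$ with probability $1-\varepsilon$, and otherwise let
$Y$ be uniform on $\{1,\ldots,N\}$. The distance is $\varepsilon$, but
$H(Y)-H(X) = h(\varepsilon)+\varepsilon\log N$ is unbounded in $N$.
\end{remark}

\begin{remark}
\label{rem:revised}
The revised version of the full paper \cite[Theorem~5]{SasonFull}
contains a refinement of Theorem~\ref{thm:Sason}, valid for $\eta<1$. For
$\eta \le \frac12$, its right-hand side is $h(\eta)+\eta\log(m+1)+\mu$,
where $\mu$ is a tail term similar to $b$. Inequality \eqref{eq:main} has
$\eta \, m\log(1+\frac1m)<\eta$ in place of $\mu$. So in this range it
exceeds the refined bound by less than $\eta$, if at all. Since $\mu$ is
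often much smaller than $\eta$, we do not claim to recover that
refinement.
\end{remark}

\subsection{Some Applications}
\label{sec:applications}

The two examples of \cite{SasonITW} are revisited here, in order to
compare the numerical values of the bounds.

\begin{example}[independent summands]
Suppose that the $X_\alpha$ are independent and that
$\theta \triangleq \frac1\lambda \sum_\alpha p_\alpha^2 < 1$. The choice
$B_\alpha=\{\alpha\}$ gives $\eta=(1-e^{-\lambda})\theta$. In this case
it is also known that $H(W) \le H(Z)$
\cite[Theorems~7 and~8]{Harremoes}, and that \cite[Eq.~(30)]{CR}
\[
\dtv(P_W,P_Z) \le \eta' \triangleq
\frac{3\theta}{4e(1-\sqrt{\theta})^{3/2}}.
\]
Let $\varepsilon$ be either $\eta$ or $\min\{\eta,\eta'\}$. If $m \ge 2$
and $\varepsilon \le \frac14$, then Theorem~\ref{thm:main} gives
\[
0 \le H(Z)-H(W) \le
2\varepsilon \log\Bigl(\frac{\sqrt{8m}}{2\varepsilon}\Bigr).
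\]
The two choices imply Corollary~1 and Proposition~1 of \cite{SasonITW},
respectively, without their tail terms.

For $m=10^8$ and $p_i = 2 \cdot 10^{-10} \, i$, one has
$\eta \approx 0.01333$ and $\eta' \approx 0.00442$. With these two
values, \eqref{eq:main} bounds the error by $0.330$ and $0.115$ nats. The
corresponding figures are $0.588$ and $0.205$ nats in \cite{SasonITW},
and $0.316$ and $0.110$ nats for the refinement in
Remark~\ref{rem:revised}.
\end{example}

\begin{example}[random graphs]
Orient the edges of the cube $\{0,1\}^n$ independently and uniformly, and
let $W$ count the vertices of out-degree $k$ \cite[Example~1]{AGG}. Here
$m=2^n$ and $\lambda=\binom{n}{k}$. Let $B_\alpha$ consist of $\alpha$
and its neighbors. As computed in \cite[Example~2]{SasonITW}, $b_3=0$ and
\begin{align*}
b_1 &= 2^{-n}(n+1)\binom{n}{k}^2, \\
b_2 &= n \, 2^{2-n}\binom{n-1}{k}\binom{n-1}{k-1}.
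\end{align*}
For $n=30$ and $k=27$, this gives $\eta \approx 1.58 \cdot 10^{-4}$.
Inequality \eqref{eq:main} then bounds the error by $5.0 \cdot 10^{-3}$
nats, whereas the right-hand side of \eqref{eq:Sason} is about
$9.1 \cdot 10^{-3}$ nats.
\end{example}

\subsection{Generalization: Bounded Non-Negative Integer Summands}
\label{sec:generalization}

Theorem~\ref{thm:main} requires only an inequality between the means. It
can therefore be combined with Serfling's reduction to Bernoulli summands
\cite[Section~7]{Serfling}, which serves the same purpose in
\cite{SasonFull}.

Let $S \triangleq \sum_{\alpha \in I} U_\alpha$, where each $U_\alpha$
takes values in $\{0,\ldots,A\}$ and $\pr(U_\alpha=1)>0$. Define $W$, $Z$
and $\eta$ from the indicators $X_\alpha \triangleq 1_{\{U_\alpha=1\}}$,
and let $q \triangleq \sum_\alpha \pr(U_\alpha \ge 2)$. Then
$\pr(S \ne W) \le q$, so Theorem~\ref{thm:AGG} and the triangle
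inequality give $\dtv(P_S,P_Z) \le \eta+q$. Moreover, $S \le mA$ and
$\E[Z]=\E[W] \le \E[S]$. If $\eta+q \le \frac12$, then \eqref{eq:main}
yields
\[
|H(Z)-H(S)| \le h(\eta+q) + (\eta+q) \, g(mA).
\]

\end{document}
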